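\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\CR}{\mathrm{CR}(n,n_1)}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\pw}{p^{\mathrm{worst}}}
\newcommand{\pu}{p^{\mathrm{unit}}}
\newcommand{\pma}{p^{\mathrm{match}}}
\newcommand{\ps}{p^{\mathrm{sort}}}
\newcommand{\pn}{p^{\mathrm{nest}}}
\newcommand{\KL}{\mathrm{KL}}

\title{Lower Bounds on the Number of Draws in\\ Randomization Inference for Always-Reporters}
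\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article asks how many simulated assignments are needed to carry out the worst-case randomization test of Chang and Yu for the always-reporter average treatment effect. In an ordinary randomization test, the number of draws $B$ need not grow with the sample size $n$. Here the search over sets of always-reporters can overfit the draws and remove all local power. Assuming bounded outcomes, nondegenerate variances and non-negligible differential attrition, we prove finite-sample lower bounds that allow any dependence among the draws. Suppose the Lee bounds miss zero by $O(n^{-1/2})$. The simulated p-value then tends to one if $B=o(\sqrt n)$ and outcomes are regularly spaced at the trimming point. It does so for all $B=o(n)$ if the trimming point falls inside an atom, or if the search is over unordered matchings. These orders are sharp for independent draws, and in the regularly spaced case we find the limiting critical value when $B/\sqrt n$ converges. Sorting the outcomes lowers the threshold to $\log n$, again with an exact limit. Sorting and also reusing the draws across set sizes removes the threshold: asymptotically, every $B$ then performs as if the least favorable set were known.
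\end{abstract}

\section{Introduction}

When outcomes go missing after randomization, a common remedy is to assume that treatment can only encourage reporting and to study the always-reporters, who would report in either arm. Their average treatment effect lies between the trimming bounds of Lee \cite{lee}. Chang and Yu \cite{cy} give a randomization test for this effect that controls size in finite samples under the sharp null and asymptotically under the weak null. It attaches a randomization p-value to each candidate set of always-reporters, called a table, and reports the largest.

In practice these p-values are simulated. For one table, $B$ draws give an error of order $B^{-1/2}$ whatever the sample size $n$. This paper shows that the guarantee does not survive maximization over tables. It determines how fast $B$ must grow in three formulations from \cite{cy}, and gives a fourth in which $B$ need not depend on $n$.

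Table~\ref{tab} summarizes the results. They concern the three test statistics of \cite{cy} and datasets with bounded outcomes, nondegenerate variances and non-negligible differential attrition (Assumption~\ref{a1}). Suppose that the exact worst-case p-value has a limit in $(0,1)$, however small. If $B$ is of smaller order than the threshold, the simulated p-value tends to one. If $B$ is of larger order and the draws are independent, it has the correct limit.

\begin{table}[ht]
\centering
\begin{tabular}{lcl}
\hline
Procedure & Threshold & Results\\
\hline
Draws indexed by units, regular spacing (Assumption~\ref{a2}) & $\sqrt n$ & \ref{thm:lower}, \ref{thm:sharp}\\
Draws indexed by units, trimming point inside an atom & $n$ & \ref{cor:lower}, \ref{prop}\\
Unordered matching variables & $n$ & \ref{thm:lower}, \ref{prop}\\
Sorted outcomes, new draws for each table size & $\log n$ & \ref{thm:sort}\\
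Sorted outcomes, the same draws for all sizes & $1$ & \ref{thm:nest}\\
\hline
\end{tabular}
\caption{The number of draws needed to simulate the worst-case p-value.}\label{tab}
\end{table}

The order $\sqrt n$ has a simple heuristic explanation. If outcomes have a density, exchanging units within $m$ ranks of the trimming point changes the observed outcome total by about $m^2/n$. The exchanges can be chosen to unbalance almost all $B$ draws at once, each by about $m/\sqrt B$. At $m=n^{3/4}$ the first effect is comparable to the sampling noise $\sqrt n$, and the second is much larger when $B=o(\sqrt n)$. The lower bounds in the first three rows hold for every joint distribution of the draws, so antithetic or orthogonal simulation designs cannot improve their order. With $B$ fixed, these procedures can also miss a fixed effect whose exact p-value is exponentially small in $n$.

Our bounds limit particular ways of simulating the tests of \cite{cy}, and they are not bounds for all tests. They concern power and do not contradict the validity results of that paper. We obtain exact constants at the thresholds $\sqrt n$ and $\log n$, and only the order at the threshold $n$.

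Section~\ref{s:lit} reviews earlier work. Section~\ref{s:setup} gives the setup, and Section~\ref{s:proc} defines the four procedures. Section~\ref{s:lower} states the lower bounds, and Section~\ref{s:impl} treats implementations with sorted outcomes. Proofs are in the appendix.

\subsection{Related Literature}\label{s:lit}

Monte Carlo tests for a single null distribution, and their loss of power, are studied in \cite{dwass,jockel} and more recently in \cite{koning,cha}. Dufour \cite{dufour} maximizes a Monte Carlo p-value over nuisance parameters and proves validity for every $B$. Zhao \cite{zhao} bounds the simulation budget needed for valid critical values over Lipschitz families of null distributions. The nuisance parameter here is combinatorial, and its dimension is proportional to $n$. Rank-based tests for attrition \cite{li} simplify the maximization by using distribution-free statistics. To our knowledge, no lower bound on the number of draws is known for the tests of \cite{cy}.

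The optimistic bias of a maximized simulation average is well known \cite{mak}. The requirement $B\gg\sqrt n$ also appears in simulated maximum likelihood, where it comes from the curvature of the logarithm \cite{lflee}.

Our proofs build on three ideas from elsewhere. Lemma~\ref{l:signs} is a smoothed form of the majority-vote construction used to unbalance lights \cite{alon} and to overfit leaderboards \cite{blum}. Lemma~\ref{l:quad} is a quadratic expansion of the kind used in quantile regression \cite{gj,knight}, with the draws as regressors. The function $\Psi$ in Section~\ref{s:sharp} is a transport cost of the kind used in distributionally robust optimization \cite{blanchet}.

\section{Setup, Dataset and Statistical Framework}\label{s:setup}

\subsection{Notation and the Worst-Case Test}

We write $\CR$ for complete randomization of $n_1$ out of $n$ units, $n_0=n-n_1$, and $D^\obs$ for the realized assignment. Let $\Cs$ be the set of the $r_0$ control units that report an outcome, and let $r_1$ be the number of treated units that do. Under monotonicity, the always-reporters are the units of $\Cs$ together with an unknown subset of the treated reporters. A \emph{table} is a set $A=\Cs\cup S$, where $S$ is any set of treated reporters. Its size is $n_A$.

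Given an assignment $D$ and $d\in\{0,1\}$, consider the units of $A$ with $D_i=d$. Let $n_A^d$ be their number, and let $\bar Y_A^d$ and $\mathrm{SS}_A^d$ be the mean and the centered sum of squares of their observed outcomes. Define $Z=(Z_1,Z_2)$ by
\[
Z_1(D,A)=\frac{\bar Y_A^1-\bar Y_A^0}{\sqrt{\mathrm{SS}_A^1/(n_A^1)^2+\mathrm{SS}_A^0/(n_A^0)^2}},\qquad
Z_2(D,A)=\frac{n_A^1/n_1-n_A^0/n_0}{\sqrt{n_A(n-n_A)/\{n_1n_0(n-1)\}}}.
\]
We set $0/0=0$, treat other divisions by zero as infinite, and set $Z_1=0$ if $n_A^1n_A^0=0$. Up to squaring, the three statistics of \cite{cy} are $T(D,A)=N(Z(D,A))$, where $N$ is one of
\[
N_0(z)=|z_1|,\qquad N_1(z)=\sqrt{z_1^2+z_2^2},\qquad N_2(z)=\sqrt{z_1^2+\min(z_2,0)^2}.
\]
We write $Z^\obs(A)$ and $T^\obs(A)$ for the values at $D^\obs$.

Fix a pretest level $\beta\in[0,1/4]$, with $\beta>0$ if $N=N_0$. A table is \emph{admissible} if $\P(n_A^1\le |S|)\ge\beta$ for $D\sim\CR$. This is the pretest in \cite[Algorithm 2]{cy}, which follows \cite{bb}. The exact p-values are
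\[
p(A)=\P_{D\sim\CR}\{T(D,A)\ge T^\obs(A)\},\qquad \pw=\max_{A\text{ admissible}}p(A).
\]
The test rejects when $\pw\le\gamma$. We allow any fixed $\gamma\in(0,1)$. A test of level $\alpha$ uses $\gamma=\alpha-\beta$.

\subsection{Assumptions on the Dataset}

Order the treated outcomes as $Y_{(1)}\le\dots\le Y_{(r_1)}$, breaking ties arbitrarily, and let $\bar Y_{\Cs}$ be the control mean. Put
\[
k=\lceil n_1r_0/n_0\rceil,\qquad q_n=Y_{(k)},\qquad \hth=\frac1k\sum_{j\le k}Y_{(j)}-\bar Y_{\Cs}.
\]
Thus $q_n$ is the trimming point and $\hth$ is the sample lower Lee bound.

\begin{assumption}[Dataset]\label{a1}
For a given $\varepsilon\in(0,1/2)$:
\begin{enumerate}[label=(\roman*),nosep]
\item $n_1/n$ and $r_0/n_0$ lie in $[\varepsilon,1-\varepsilon]$, and $r_1\ge k+\varepsilon n$.
\item All reported outcomes lie in $[0,1]$. The control outcomes and the outcomes $Y_{(1)},\dots,Y_{(k)}$ each have empirical variance at least $\varepsilon$.
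\item $\hth\ge-1/(\varepsilon\sqrt n)$.
\end{enumerate}
\end{assumption}

\begin{remark}
Condition (iii) places zero near or below the lower Lee bound. The case where zero is near or above the upper bound follows on replacing $Y$ by $1-Y$.
\end{remark}

\subsection{Problem Statement}

We ask how many draws are needed for a simulated version of $\pw$ to lead to the same decision as $\pw$. Except in Remark~\ref{r:valid} and Corollary~\ref{cor:power}, the dataset is fixed and probabilities refer to the draws alone. Limits are taken along sequences of datasets with $n\to\infty$ and with $\varepsilon,\beta,\gamma,N$ fixed.

\section{Simulation Procedures}\label{s:proc}

Every draw has distribution $\CR$, and draws are independent unless stated otherwise. All maxima in this section are over admissible tables. The Monte Carlo p-value of \cite[Section 5.1]{cy} attaches the draws to units:
\[
\pu=\max_A\frac1B\sum_{s=1}^B\one\{T(D^s,A)\ge T^\obs(A)\}.
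\]

The other procedures attach the draws to positions. A \emph{placement} $\iota$ of $A$ puts $\Cs$ in positions $1,\dots,r_0$ in a fixed order, and puts $S$ in positions $r_0+1,\dots,n_A$ in any order. Let $T^\iota(D,A)$ be the statistic when the unit in position $j$ receives $D_j$. By exchangeability it has the same distribution as $T(D,A)$. Write $T^\downarrow$ for the placement that lists $S$ in decreasing order of outcome. Given a separate sample $D^{1,j},\dots,D^{B,j}$ for each table size $j$, define
\begin{align*}
\pma&=\max_{A,\iota}\frac1B\sum_{s=1}^B\one\{T^\iota(D^{s,n_A},A)\ge T^\obs(A)\},\\
\ps&=\max_{A}\frac1B\sum_{s=1}^B\one\{T^\downarrow(D^{s,n_A},A)\ge T^\obs(A)\}.
\end{align*}
The integer program of \cite[Section 5.3]{cy} targets $\pma$. The pseudocode in the appendix of that paper adds order constraints and targets $\ps$. Both use a grid relaxation, which can only increase the p-value and which we disregard. We do not analyze the separate enumeration algorithm given there for outcomes with few values.

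The fourth procedure reuses one sample for all sizes:
\[
\pn=\max_{A}\frac1B\sum_{s=1}^B\one\{T^\downarrow(D^{s},A)\ge T^\obs(A)\}.
\]
In each procedure, we say that a draw \emph{exceeds} at a table if its indicator equals one.

\begin{remark}[Validity]\label{r:valid}
Let $\widehat p$ be any of the four p-values, and let $A^0$ be the true table. It is admissible with probability at least $1-\beta$. In that case $B\widehat p$ is at least a variable that is $\mathrm{Binomial}(B,p(A^0))$ given the data. Under the sharp null $p(A^0)$ is stochastically at least uniform, so this variable is at most $j$ with probability at most $(j+1)/(B+1)$. Hence rejecting when $(1+B\widehat p)/(B+1)\le\alpha-\beta$ has level $\alpha$ for every $B$. This standard correction raises $\widehat p$ by at most $1/(B+1)$, and we omit it below.
\end{remark}

\section{Lower Bounds}\label{s:lower}

\subsection{Finite-Sample Bounds}

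In this subsection $c$ and $C$ are positive constants that depend only on $\varepsilon$ and $\beta$. For $1\le m\le\min(k,r_1-k)$, let $\Delta_m=Y_{(k+m)}-Y_{(k-m+1)}$.

\begin{theorem}\label{thm:lower}
Suppose Assumption~\ref{a1} holds and each draw has distribution $\CR$. The joint distribution of the draws may be arbitrary. For every $B\ge1$ and every $m$ in the above range,
\begin{align}
\E[1-\pu]&\le C\sqrt B\,\Big(\Delta_m+\frac{\sqrt n+n|\hth|}{m}\Big),\label{e:unit}\\
\E[1-\pma]&\le C\sqrt B\,\big(n^{-1/2}+|\hth|\big).\label{e:match}
\end{align}
\end{theorem}

By Markov's inequality, each right side divided by $1-\gamma$ bounds the corresponding probability of rejection.

\begin{corollary}\label{cor:lower}
Assume the conditions of Theorem~\ref{thm:lower}.
\begin{enumerate}[label=(\roman*),nosep]
\item If $\Delta_m\le m/(\varepsilon n)$ for all $m\ge n^{3/4}$ in the above range, then $\E[1-\pu]\le C\{B(n^{-1/2}+|\hth|)\}^{1/2}$.
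\item If $\Delta_m=0$ for some $m\ge\varepsilon n$, then $\E[1-\pu]\le C\sqrt B\,(n^{-1/2}+|\hth|)$.
\end{enumerate}
\end{corollary}

Case (ii) is what we mean by a trimming point inside an atom. The next result shows that these failures are caused by simulation, and that the order $n$ cannot be raised.

\begin{proposition}\label{prop}
Suppose Assumption~\ref{a1} holds. If $\hth>0$, then $\pw\le C\exp(-cn\hth^2)$. For independent draws and either sign of $\hth$, both $\E|\pu-\pw|$ and $\E|\pma-\pw|$ are at most $C\sqrt{n/B}$.
\end{proposition}

\begin{example}
Let $n$ be a multiple of $10$, $n_1=n/2$ and $\theta\in(0,0.1]$. All treated units report, with outcomes $j/n_1$ for $1\le j\le n_1$. The $r_0=0.8n_0$ control reporters have outcomes $(0.8-2\theta)j/r_0$ for $1\le j\le r_0$. Then $\hth\to\theta$, and Corollary~\ref{cor:lower}(i) applies for large $n$ with $\varepsilon=0.02$. Fix any $B$ and take $\theta=c/B$ with $c$ small. The exact p-value tends to zero exponentially in $n$, while the test based on $\pu$ rejects with probability below $0.01$ for all large $n$. The test based on $\pma$ fails in the same way at $\theta=c/\sqrt B$.
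\end{example}

\subsection{The Limit When $B$ Is Proportional to $\sqrt n$}\label{s:sharp}

\begin{assumption}[Regular Spacing]\label{a2}
We have $n_1/n\to\pi$, $r_0/n_0\to a$, $\bar Y_{\Cs}\to\mu$ and $q_n\to q$. The two variances in Assumption~\ref{a1}(ii) tend to $\sigma_0^2$ and $\sigma_1^2$ respectively, and $\sqrt n\,\hth$ has a finite limit. For some $\varphi\in(0,\infty)$,
\[
\max_{\sqrt n\le|j|\le n^{7/8}}\Big|\frac{n\varphi\,(Y_{(k+j)}-Y_{(k)})}{j}-1\Big|\to0 .
\]
\end{assumption}

Define
\[
\omega_1^2=\frac{\sigma_1^2}{\pi a}+\frac{\sigma_0^2}{(1-\pi)a},\qquad
\omega_2^2=\frac{(q-\mu)^2(1-a)}{\pi(1-\pi)a},\qquad \omega^2=\omega_1^2+\omega_2^2,
\]
and let $x=\lim\sqrt n\,\hth/\omega$. This is the limiting $t$-ratio of the lower Lee bound. With $\sigma^2=\pi\sigma_1^2+(1-\pi)\sigma_0^2$, put
\[
\nu=\frac{(\omega_1,-\omega_2)}{\omega},\qquad
v=\Big(\frac{q-\mu}{\sigma\sqrt a},\ \frac1{\sqrt{a(1-a)}}\Big),\qquad
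\kappa=\frac1{2\varphi\pi a\omega}.
\]

Let $W$ be a standard normal vector in $\mathbb R^2$. Write $\bar F(t)=\P\{N(W)\ge t\}$ and $\rho_\gamma=\bar F^{-1}(\gamma)$. Let $z_\beta=\Phi^{-1}(1-\beta)$, which is infinite if $\beta=0$. For $\rho\ge0$, define
\[
H(\rho)=\sup\{\nu\cdot z:N(z)\le\rho,\ z_2\ge-z_\beta\},\qquad
d_\rho(w)=\min\{|u|:N(w+uv)\ge\rho\},
\]
and
\[
\Psi_\gamma(\rho)=\int_0^\gamma\big(\text{$t$-quantile of }d_\rho(W)\big)^2\,dt .
\]
Thus $\Psi_\gamma(\rho)$ is the smallest mean squared displacement along $v$ that carries a fraction $\gamma$ of the normal distribution into $\{N\ge\rho\}$. Finally, set $x^*_0=\infty$, $x^*_\infty=H(\rho_\gamma)$, and
\begin{equation}\label{e:crit}
x^*_\lambda=\sup_{\rho\ge0}\{H(\rho)-\kappa\lambda\Psi_\gamma(\rho)\},\qquad 0<\lambda<\infty .
\end{equation}

\begin{theorem}\label{thm:sharp}
Suppose Assumptions~\ref{a1} and~\ref{a2} hold, the draws are independent, and $B/\sqrt n\to\lambda\in[0,\infty]$. Then
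\[
\P(\pu\le\gamma)\to\begin{cases}1&\text{if }x>x^*_\lambda,\\0&\text{if }x<x^*_\lambda.\end{cases}
\]
The exact test obeys the same rule with critical value $x^*_\infty$. For $0<\lambda<\infty$ we have $x^*_\infty<x^*_\lambda<\infty$. Moreover, $x^*_\lambda\to x^*_\infty$ as $\lambda\to\infty$, and $x^*_\lambda$ is of exact order $1/\lambda$ as $\lambda\to0$.
\end{theorem}

\begin{corollary}[Local Power]\label{cor:power}
Let units be sampled independently, with $n_1/n\to\pi\in(0,1)$. Let the reporting probability be $a>0$ under control and $a'>a$ under treatment. Suppose reported treated outcomes have a fixed distribution on $[0,1]$, with a continuous positive density $f$ near its $a/a'$-quantile $q$. Let $\mu$ and $\sigma_1^2$ be its conditional mean and variance below $q$. Suppose reported control outcomes lie in $[0,1]$, with mean $\mu-h/\sqrt n$ and variance tending to $\sigma_0^2>0$. If the draws are independent and $B/\sqrt n\to\lambda$, then the unconditional probability that $\pu\le\gamma$ tends to $\Phi(h/\omega-x^*_\lambda)$, where $\varphi=\pi a'f(q)$.
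\end{corollary}

\begin{remark}
The local power of the exact test is therefore attained if and only if $\lambda=\infty$. For $N_1$ and $N_2$ without a pretest, \eqref{e:crit} simplifies because $H(\rho)=\rho$.
\end{remark}

\section{Implementations with Sorted Outcomes}\label{s:impl}

Sorting removes almost all overfitting among tables of one size. However, there are of order $\sqrt n$ nearly least favorable sizes, and $\ps$ selects the size with the largest simulation error. Let $\KL(g\|p)=g\log\frac gp+(1-g)\log\frac{1-g}{1-p}$.

\begin{theorem}\label{thm:sort}
Suppose Assumption~\ref{a1} holds, all draws are independent, $\pw\to p\in(0,1)$ and $B/\log n\to\lambda\in[0,\infty]$. Then $\ps\to p_\lambda$ in probability, where $p_\infty=p$ and, for finite $\lambda$,
\[
p_\lambda=\max\{g\in[p,1]:\lambda\,\KL(g\|p)\le1/2\}.
\]
In particular, $\ps\to1$ if $\lambda\le1/\{2\log(1/p)\}$, which includes every fixed $B$.
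\end{theorem}

\begin{remark}
The order constraints were introduced in \cite{cy} to speed up the integer program, and they leave the exact optimum unchanged. Their effect on the simulated optimum can be as large as possible. In the setting of Theorem~\ref{thm:sort}, if $\log n\ll B\ll n$, then $\ps\to p$ while $\pma\to1$.
\end{remark}

Reusing the draws across sizes removes the remaining loss. This is true even if each draw may choose its own table. Define
\[
\bar p=\frac1B\sum_{s=1}^B\ \max_{A\text{ admissible}}\one\{T^\downarrow(D^s,A)\ge T^\obs(A)\}.
\]
Fix a table that attains $\pw$, and let $p^{\mathrm{oracle}}$ be the fraction of the same draws that exceed at that table. Then $Bp^{\mathrm{oracle}}\sim\mathrm{Binomial}(B,\pw)$.

\begin{theorem}\label{thm:nest}
There is a sequence $\eta_n\to0$, depending only on $\varepsilon$ and $\beta$, with the following property. For every dataset satisfying Assumption~\ref{a1} and every number $B\ge1$ of independent draws,
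\[
p^{\mathrm{oracle}}\le\pn\le\bar p,\qquad \E[\bar p-p^{\mathrm{oracle}}]\le\eta_n .
\]
Consequently $\P(\pn\ne p^{\mathrm{oracle}})\le B\eta_n$ and $\E|\pn-\pw|\le\eta_n+1/(2\sqrt B)$.
\end{theorem}

\begin{remark}
Any procedure that evaluates each admissible table on $B$ independent randomizations and takes the maximum is stochastically at least $p^{\mathrm{oracle}}$. Thus $\pn$ is asymptotically optimal among such procedures. Neither theorem in this section needs a spacing condition.
\end{remark}

\appendix
\section{Proofs}

Sections~\ref{s:not} and~\ref{s:approx} contain notation and two approximation lemmas. Section~\ref{s:pf1} proves the finite-sample bounds. Section~\ref{s:pf2} proves Theorem~\ref{thm:sharp}, and its key step is Lemma~\ref{l:quad}. Section~\ref{s:pf3} treats sorted outcomes.

\subsection{Notations}\label{s:not}

Assumption~\ref{a1} is in force throughout. We take $n$ large, since the finite-sample bounds that involve $\hth$ are trivial for bounded $n$ once $C$ is enlarged. The numbers $r_0$, $k$, $r_1-k$, $n_A$ and $n-n_A$ are all at least $\varepsilon^2n$. Each $N$ is convex, positively homogeneous and $1$-Lipschitz, with $|z_1|\le N(z)\le|z|$.

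Let $A^*$ be the table that contains the $k$ lowest treated reporters. Let $\mu_n$ and $\sigma_n^2\ge\varepsilon$ be the mean and variance of its outcomes, and put $a_n=n_{A^*}/n$ and $\pi_n=n_1/n$. Numbers in $[0,q_n]$ with mean $\bar y$ have variance at most $\bar y(q_n-\bar y)$. Hence
\begin{equation}\label{e:gap}
q_n-\frac1k\sum_{j\le k}Y_{(j)}\ge\varepsilon,\qquad q_n-\bar Y_{\Cs}\ge\varepsilon/2,\qquad q_n-\mu_n\ge\varepsilon/2 .
\end{equation}

For a table $A$, put $\delta_i=\one\{i\in A\}-\one\{i\in A^*\}$ and
\[
u_0(A)=\sum_i\delta_i=|S|-k,\qquad \Lambda(A)=\sum_i\delta_i(Y_i-q_n)=\sum_i|\delta_i|\,|Y_i-q_n| .
\]
We call $A$ \emph{$M$-local} if $\Lambda+|u_0|\le M\sqrt n$. Write $\xi_i=(D_i-\pi_n)/\sqrt{\pi_n(1-\pi_n)}$ and
\[
L(D,A)=\frac1{\sqrt n}\sum_{i\in A}\xi_i\,\psi(Y_i),\qquad
\psi(y)=\Big(\frac{y-\mu_n}{\sigma_n\sqrt{a_n}},\ \frac1{\sqrt{a_n(1-a_n)}}\Big).
\]
An assignment is \emph{$\eta$-balanced} on a set $I$ of reporters if $|\sum_{i\in I}\xi_iY_i^l|\le\eta n$ for $l=0,1,2$.

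We use two classical facts about $D\sim\CR$. First, by Hoeffding's inequality for sampling without replacement \cite{hoeffding}, for fixed $|b_i|\le1$ and a fixed set $I$,
\[
\P\Big(\Big|\sum_i b_i\xi_i\Big|\ge t\Big)\le2e^{-ct^2/n},\qquad
\P\Big(\Big|\sum_{i\in I}\xi_i\Big|\ge t\Big)\le2e^{-ct^2/|I|}.
\]
Second, let $b_i$ be uniformly bounded vectors. Then $n^{-1/2}\sum_i\xi_ib_i$ has mean zero and covariance $(n-1)^{-1}\sum_i(b_i-\bar b)(b_i-\bar b)^\top$, and it is asymptotically normal if this matrix converges \cite{hajek}.

\subsection{Approximations of the Test Statistics}\label{s:approx}

\begin{lemma}\label{l:lin}
There is a constant $\eta_*>0$ such that the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item If $D$ is $\eta_*$-balanced on $\Cs$, then $|Z(D,A)|\le C|L(D,A)|$ for every table.
\item If $1/n\le\eta\le\eta_*$, $\Lambda+|u_0|\le\eta n$ and $D$ is $\eta$-balanced on $A$, then $|Z-L|\le C\eta|L|$.
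\item For $D\sim\CR$ and fixed $M$, both $L(D,A)$ and $Z(D,A)$ converge in distribution to $W$, uniformly over $M$-local tables. For these tables $p(A)=\bar F(T^\obs(A))+o(1)$, and the pretest probability is $\Phi(Z_2^\obs(A))+o(1)$.
\item Adding treated reporters preserves admissibility, and every table with $u_0\ge0$ is admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar Y_A$ be the mean outcome in $A$. When both arms meet $A$,
\begin{equation}\label{e:G}
\bar Y^1_A-\bar Y^0_A=\Big(\frac1{n_A^1}+\frac1{n_A^0}\Big)G,\qquad G=\sum_{i\in A}D_i(Y_i-\bar Y_A).
\end{equation}
Direct calculation gives
\[
\frac{G}{\sqrt{n\pi_n(1-\pi_n)}}=\sigma_n\sqrt{a_n}\,L_1+(\mu_n-\bar Y_A)\sqrt{a_n(1-a_n)}\,L_2,\qquad
Z_2=\sqrt{\frac{n(n-1)a_n(1-a_n)}{n_A(n-n_A)}}\,L_2 .
\]

For (a), if $\eta_*$ is small, each arm contains at least $cn$ units of $\Cs$, with centered sum of squares at least $cn$. Adding units cannot lower a centered sum of squares. So the denominator of $Z_1$ is at least $c/\sqrt n$, and the identities give (a).

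For (b), writing $Y_i^l=q_n^l+(Y_i^l-q_n^l)$ shows that
\begin{equation}\label{e:mom}
\Big|\sum_i\delta_iY_i^l\Big|\le2\Lambda+|u_0|,\qquad l=0,1,2 .
\end{equation}
Hence $n_A/n$, $\bar Y_A$ and $n_A^1/n_A$ are within $C\eta$ of $a_n$, $\mu_n$ and $\pi_n$, and both arm variances are within $C\eta$ of $\sigma_n^2$. Substituting into the identities gives (b).

For (c), the covariance of $L(D,A^*)$ is $\frac n{n-1}I_2$. By \eqref{e:mom}, that of $L(D,A)$ is $I_2+o(1)$, so the central limit theorem applies along every sequence of $M$-local tables. Also $D$ is $n^{-1/4}$-balanced on $A$ with probability tending to one, so (b) transfers the limit to $Z$. The statements about probabilities follow because $\bar F$ and $\Phi$ are continuous.

For (d), the pretest probability equals $\P(n_A^0\ge r_0)$. This depends only on $n_A$ and is nondecreasing in $n_A$. At $A^*$ it is at least $1/2-o(1)$, by (c) and $Z_2^\obs(A^*)\ge0$.
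\end{proof}

\begin{lemma}\label{l:obs}
\begin{enumerate}[label=(\alph*),nosep]
\item Every admissible table satisfies $n\max(\hth,0)+\Lambda+|u_0|\le C\sqrt n\,(1+T^\obs(A))$.
\item Under Assumption~\ref{a2}, uniformly over $M$-local tables,
\[
Z^\obs_2=\sqrt{\frac{1-\pi}{\pi a(1-a)}}\,\frac{u_0}{\sqrt n}+o(1),\qquad
\nu\cdot Z^\obs=x+\frac{\Lambda}{\pi a\omega\sqrt n}+o(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The numerator of $Z_2^\obs$ is $(u_0+O(1))/n_1$, and its denominator is of exact order $n^{-1/2}$. For $N_1$ and $N_2$ we have $-Z_2^\obs\le T^\obs$. For $N_0$, admissibility and Chebyshev's inequality give $-Z_2^\obs\le\beta^{-1/2}$. In all cases $-u_0\le C\sqrt n(1+T^\obs)$. Next,
\begin{equation}\label{e:id}
\sum_{i\in S}(Y_i-\bar Y_{\Cs})=k\hth+\Lambda+(q_n-\bar Y_{\Cs})u_0 .
\end{equation}
If $S$ is nonempty, the squared denominator of $Z_1^\obs$ is at most $(1/|S|+1/r_0)/4$. So the left side of \eqref{e:id} is at most $C\sqrt n\,T^\obs$, which is also true if $S$ is empty. Now \eqref{e:gap} and Assumption~\ref{a1}(iii) give (a).

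The first formula in (b) follows from $n_A/n\to a$. By \eqref{e:mom}, $n$ times the squared denominator of $Z_1^\obs$ tends to $\omega_1^2$. Dividing \eqref{e:id} by $|S|=(1+o(1))\pi an$ gives
\[
\omega_1Z_1^\obs=\omega x+\frac{\Lambda+(q-\mu)u_0}{\pi a\sqrt n}+o(1).
\]
The term in $u_0$ equals $\omega_2Z_2^\obs+o(1)$, which proves the second formula.
\end{proof}

\subsection{Proofs of the Finite-Sample Bounds}\label{s:pf1}

\begin{lemma}\label{l:signs}
For any $h^1,\dots,h^B\in[-1,1]^m$ there is a random vector $\chi\in\{-1,1\}^m$ such that, for all $s$ with $h^s\ne0$, all $b\in\mathbb R$ and all $t\ge0$,
\[
\P(|\chi\cdot h^s-b|\le t)\le 4e^4\sqrt B\,(t+\sqrt m)/|h^s|^2 .
\]
\end{lemma}

\begin{proof}
Let $g_1,\dots,g_B$ be independent and uniform on $[-1,1]$, and put $z_j=B^{-1/2}\sum_sg_sh^s_j$. Given $g$, let the $\chi_j$ be independent signs with means $\tanh z_j$.

Fix $s$. Write $h=h^s$, $V=\sum_jh_j\tanh z_j$ and $z_j'=z_j-g_sh_j/\sqrt B$. Since $\cosh z\le e^{|z|}$,
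\[
\frac{\partial V}{\partial g_s}=\frac1{\sqrt B}\sum_j\frac{h_j^2}{\cosh^2z_j}
\ge\frac{e^{-2}}{\sqrt B}\sum_jh_j^2e^{-2|z_j'|}
\ge\frac{e^{-2}|h|^4}{\sqrt B\sum_jh_j^2e^{2|z_j'|}},
\]
where the last step is Cauchy--Schwarz. The final expression does not involve $g_s$. Half its reciprocal therefore bounds the density of $V$ given the other coordinates of $g$. Hoeffding's lemma gives $\E e^{2|z_j'|}\le2e^2$, so $V$ has density at most $e^4\sqrt B/|h|^2$.

Given $g$, the variable $\chi\cdot h$ has mean $V$ and variance at most $m$. By Chebyshev's inequality, the probability in the lemma is at most $\E\min\{1,m/(|V-b|-t)_+^2\}$. The function inside this expectation has integral $2t+4\sqrt m$ over $V\in\mathbb R$, which gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Outcomes in $[0,1]$ have variance at most $1/4$. So \eqref{e:G} gives, for every table and assignment,
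\begin{equation}\label{e:TG}
T(D,A)\ge|Z_1(D,A)|\ge4|G|/\sqrt n .
\end{equation}
This also holds when an arm misses $A$, since then $G=0$. If $u_0=0$, the table is admissible, $|Z_2^\obs|\le C/\sqrt n$, and the denominator of $Z_1^\obs$ is at least $\sqrt{\varepsilon/n}$. By \eqref{e:id}, such a table has
\begin{equation}\label{e:Tobs}
T^\obs(A)\le C(1+n|\hth|+\Lambda)/\sqrt n .
\end{equation}

To prove \eqref{e:unit}, let $i_j$ and $i_j'$ be the treated reporters of ranks $k+1-j$ and $k+j$, for $1\le j\le m$. For $\chi\in\{-1,1\}^m$, obtain $A(\chi)$ from $A^*$ by replacing $i_j$ with $i_j'$ whenever $\chi_j=1$. Then $u_0=0$ and $\Lambda\le m\Delta_m$. Put $t=\sqrt n+n|\hth|+m\Delta_m$. By \eqref{e:TG} and \eqref{e:Tobs}, draw $s$ can fail to exceed at $A(\chi)$ only if its value $G_s(\chi)$ of $G$ satisfies $|G_s(\chi)|\le Ct$.

Every paired outcome is within $\Delta_m$ of $q_n$, and $|\bar Y_{A(\chi)}-\mu_n|\le m\Delta_m/n_A$. Therefore
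\[
G_s(\chi)=b_s+\tfrac12(q_n-\mu_n)\,\chi\cdot h^s+O(m\Delta_m),\qquad h_j^s=D^s_{i_j'}-D^s_{i_j},
\]
where $b_s$ does not depend on $\chi$. By \eqref{e:gap}, failure confines $\chi\cdot h^s$ to an interval of length $Ct$ that does not depend on $\chi$. Condition on all draws and choose $\chi$ by Lemma~\ref{l:signs}. A maximum over tables is at least an average over $\chi$, and $\sqrt m\le t$, so
\[
1-\pu\le\frac1B\sum_{s=1}^B\min\{1,\,C\sqrt B\,t/|h^s|^2\}.
\]
The variable $|h^s|^2$ has mean at least $cm$. Its variance is at most $Cm$, because any four coordinates of a draw are within $C/n$ of independent in total variation. Hence $|h^s|^2\ge cm/2$ with probability at least $1-C/m$. Taking expectations term by term proves \eqref{e:unit}, and uses only the marginal distribution of each draw.

To prove \eqref{e:match}, keep the table $A^*$ and let $m=\lfloor k/2\rfloor$. Among its treated units there are $m$ disjoint pairs $(i_j,i_j')$ with $\sum_j(Y_{i_j}-Y_{i_j'})^2\ge2m\varepsilon$, because a random pairing achieves this in expectation. Reserve positions $l_j,l_j'$ for pair $j$, and let $\chi_j$ decide which unit takes which position. For the draws $D^s$ used at size $n_{A^*}$,
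\[
G_s(\chi)=b_s+\tfrac12\,\chi\cdot h^s,\qquad h^s_j=(D^s_{l_j}-D^s_{l_j'})(Y_{i_j}-Y_{i_j'}).
\]
Again $|h^s|^2$ has mean at least $cm$ and variance at most $Cm$. The preceding argument applies with $t=\sqrt n+n|\hth|$ and $m\ge cn$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
Part (ii) is immediate from \eqref{e:unit}. For (i), take $m=\lceil n(n^{-1/2}+|\hth|)^{1/2}\rceil$. If this exceeds $\min(k,r_1-k)$, then $n^{-1/2}+|\hth|\ge c$ and the bound is trivial.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
By Lemma~\ref{l:obs}(a), every admissible table has $T^\obs\ge c\sqrt n\,\hth-1$. By Lemma~\ref{l:lin}(a) and Hoeffding's inequality, $\P\{T(D,A)\ge t\}\le Ce^{-cn}+Ce^{-ct^2}$ for $t\ge0$. Since $\hth\le1$, the first claim follows. The claim for $\pu$ follows from Hoeffding's inequality over the draws and a union bound over at most $2^n$ tables.

For $\pma$, fix a size $n_A$. Regard the outcomes in positions $1,\dots,n_A$ and a squared threshold $t$ as $l=n_A+1$ real parameters. For fixed $D$, the statistic satisfies $T^2=P_1/P_2+b$, where $P_1,P_2$ are nonnegative polynomials of degree at most two in the outcomes and $b$ is a constant. Thus $T^2\ge t$ if and only if either $t\le b$, or $P_1>0$ and $P_1\ge(t-b)P_2$. This is decided by the signs of three polynomials of degree at most three.

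By Warren's bound in the form given in \cite{goldberg}, $j\ge l$ polynomials of degree at most $d$ in $l$ variables take at most $(8edj/l)^l$ sign patterns in $\{-,0,+\}^j$. So the sets $\{D:T^2\ge t\}$ have VC dimension at most $Cn$. For a class of VC dimension $V$, the expected largest deviation of empirical from true probabilities is at most $C\sqrt{V/B}$ \cite[Theorem 8.3.23]{vershynin}. By the bounded differences inequality, maximizing over sizes adds at most $C\sqrt{\log(n+1)/B}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp} and Corollary~\ref{cor:power}}\label{s:pf2}

Assumption~\ref{a2} is in force until the proof of the corollary. Constants may now depend on the limits in that assumption and on other fixed quantities.

\begin{lemma}\label{l:limit}
The function $(\rho,w)\mapsto d_\rho(w)$ is continuous, and $d_\rho(w)^2\le(\rho^2-N(w)^2)_+/v_1^2$. The functions $H$ and $(\gamma,\rho)\mapsto\Psi_\gamma(\rho)$ are continuous. The assertions about $x^*_\lambda$ in the last two sentences of Theorem~\ref{thm:sharp} hold.
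\end{lemma}

\begin{proof}
By \eqref{e:gap}, $v_1>0$. Let $J_w(u)=\max\{N(w+uv),N(w-uv)\}$. For each choice of $N$, the function $J_w(u)^2-v_1^2u^2$ is convex and even in $u$, and hence nondecreasing for $u\ge0$. So $J_w$ is strictly increasing on $[0,\infty)$, with $J_w(u)^2\ge N(w)^2+v_1^2u^2$. It is also jointly continuous. This proves the claims about $d_\rho$, and continuity of $\Psi$ follows by bounded convergence.

For $N_0$ we have $H(\rho)=\nu_1\rho+|\nu_2|z_\beta$. For $N_1$ and $N_2$ we have $\nu_1\rho\le H(\rho)\le\rho$. In each case $H$ is concave. So it is continuous, grows at most linearly, and has slope at least $\nu_1$ everywhere.

We have $\Psi_\gamma(\rho)=0$ for $\rho\le\rho_\gamma$, and $\Psi_\gamma(\rho)\le\gamma\rho^2/v_1^2$ always. Since $d_\rho(w)\ge(\rho-N(w))/|v|$,
\[
\Psi_\gamma(\rho)\ge|v|^{-2}\int_0^\gamma(\rho-\rho_t)_+^2\,dt .
\]
For each $\eta>0$ this is at least $c_\eta\rho^2$ on $\rho\ge\rho_\gamma+\eta$. These bounds give the finiteness of $x^*_\lambda$ and its behavior as $\lambda\to0$ and $\lambda\to\infty$. Finally, as $\eta\downarrow0$,
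\[
\Psi_\gamma(\rho_\gamma+\eta)\le\E\big[d_{\rho_\gamma+\eta}(W)^2\,\one\{N(W)\ge\rho_\gamma\}\big]
\le C\eta\,\{\gamma-\bar F(\rho_\gamma+\eta)\}=o(\eta).
\]
Since $H(\rho_\gamma+\eta)\ge H(\rho_\gamma)+\nu_1\eta$, we get $x^*_\lambda>x^*_\infty$.
\end{proof}

For a treated reporter $i$, let $\Xi_i=(1,\xi_i^1,\dots,\xi_i^B)$, where $\xi^s$ is the standardized version of $D^s$. Put $u(A)=\sum_i\delta_i\Xi_i=(u_0,u_1,\dots,u_B)$. For $y\in\mathbb R^{B+1}$, define
\[
Q(y)=\max_A\{y\cdot u(A)-\Lambda(A)\},
\]
where the maximum is over all tables, admissible or not.

\begin{lemma}\label{l:quad}
If $B=O(\sqrt n)$, then for every fixed $K$,
\[
\sup_{|y|\le Kn^{-1/4}}\big|Q(y)-n\varphi|y|^2/2\big|=o_p(\sqrt n).
\]
\end{lemma}

\begin{proof}
Let $e_i=-1$ for the $k$ lowest treated reporters and $e_i=1$ for the others. Each $\delta_i\in\{0,e_i\}$ can be chosen separately, so
\[
Q(y)=\sum_iV_i,\qquad V_i=\big(e_i\,y\cdot\Xi_i-|Y_i-q_n|\big)_+ .
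\]
Suppose first that all $D_i^s$ are independent $\mathrm{Bernoulli}(\pi_n)$ variables, and fix $y$ in the ball. The variables $y\cdot\Xi_i$ are then independent copies of a variable $X$ with $\E X^2=|y|^2$ and $\P(|X|>t)\le C\exp(-c\sqrt n\,t^2)$.

Put $g(t)=\sum_i(e_it-|Y_i-q_n|)_+$, so that $0\le g(t)\le n|t|$. Uniformly for $|t|\le n^{-1/5}$,
\begin{equation}\label{e:g}
g(t)=(1+o(1))\,n\varphi t^2/2+O(\sqrt n\,|t|).
\end{equation}
Indeed, ranks $k+j$ with $|j|>n^{7/8}$ have outcomes at distance at least $cn^{-1/8}$ from $q_n$ and contribute nothing. Those with $|j|<\sqrt n$ contribute $O(\sqrt n|t|)$. The others are at distance $(1+o(1))|j|/(n\varphi)$, and summing gives \eqref{e:g}.

The event $|X|>n^{-1/5}$ has probability at most $C\exp(-cn^{1/10})$. By Cauchy--Schwarz and the tail bound, it contributes $o(1)$ to both expectations below. Thus, uniformly in $y$,
\begin{align*}
\E Q(y)&=\E g(X)=n\varphi|y|^2/2+o(\sqrt n),\\
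\sum_i\E\big[V_i^2e^{n^{1/8}V_i}\big]&\le\E\big[|X|e^{n^{1/8}|X|}g(X)\big]\le Cn^{1/4}.
\end{align*}
For $\tau=\pm n^{1/8}$ we have $\log\E e^{\tau(V_i-\E V_i)}\le\frac12\tau^2\E[V_i^2e^{|\tau|V_i}]$. Hence, for fixed $\eta>0$,
\[
\P\big(|Q(y)-\E Q(y)|>\eta\sqrt n\big)\le2\exp(-\eta n^{5/8}+C\sqrt n).
\]

On the ball, $Q(y)-n\varphi|y|^2/2$ has Lipschitz constant at most $Cn^2$. The ball has an $n^{-2}$-net with $\exp\{O(\sqrt n\log n)\}$ points. So the supremum in the lemma exceeds $2\eta\sqrt n$ with probability at most $\exp(-\eta n^{5/8}/2)$ for large $n$.

Complete randomization is obtained by conditioning on $\sum_iD_i^s=n_1$ for all $s$. This event has probability at least $(n+1)^{-B}=\exp\{-O(\sqrt n\log n)\}$, so the conditional failure probability also tends to zero.
\end{proof}

Write $W^s=L(D^s,A^*)$ and $U_s(A)=u_s(A)/\sqrt n$. Let $\|\cdot\|_B$ denote the root mean square over $s=1,\dots,B$.

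\begin{lemma}\label{l:trade}
Suppose $B/\sqrt n\to\lambda\in(0,\infty)$.
\begin{enumerate}[label=(\alph*),nosep]
\item For some constant $M$, with probability tending to one, every admissible table at which more than $\gamma B$ draws exceed is $M$-local.
\item For every fixed $M$, uniformly over $M$-local tables,
\[
\|Z(D^s,A)-W^s-U_sv\|_B=o_p(1),\qquad \frac{\Lambda}{\sqrt n}\ge\frac{\lambda}{2\varphi}\|U\|_B^2-o_p(1).
\]
\item Let $j_n=O(\sqrt n)$ be integers. Let $U^\circ_1,\dots,U^\circ_B$ be bounded by a constant and possibly depend on the draws. With probability tending to one there is a table with
\[
u_0=j_n,\qquad\|U-U^\circ\|_B=o(1),\qquad \frac{\Lambda}{\sqrt n}=\frac\lambda{2\varphi}\|U^\circ\|_B^2+o(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $b_i=\delta_i(Y_i-q_n)\in[0,1]$ and $R_s=\sum_ib_i\xi_i^s$. Then
\begin{equation}\label{e:dec}
L(D^s,A)=W^s+U_s\psi(q_n)+\Big(\frac{R_s}{\sigma_n\sqrt{a_nn}},\,0\Big).
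\end{equation}
For $i\ne i'$ we have $\E\xi_i^s\xi_{i'}^s=-1/(n-1)$. Hoeffding's inequality over the draws gives $\max_{i\ne i'}|B^{-1}\sum_s\xi^s_i\xi^s_{i'}|=o_p(1)$. Expanding $R_s^2$ and using $\sum_ib_i^2\le\sum_ib_i=\Lambda$, we get $\|R\|_B^2\le C\Lambda+o_p(1)\Lambda^2$. So, uniformly over all tables,
\begin{equation}\label{e:R}
\|R\|_B/\sqrt n\le o_p(1)\,(1+\Lambda/\sqrt n).
\end{equation}

Every table satisfies $\Lambda\ge y\cdot u-Q(y)$. Take $y$ of length $Kn^{-1/4}$ in the direction of $u$. By Lemma~\ref{l:quad}, with probability tending to one, all tables satisfy
\begin{equation}\label{e:u}
|u|/n^{3/4}\le(1+\Lambda/\sqrt n)/K+\varphi K/2 .
\end{equation}
Also with probability tending to one, all draws are $n^{-1/4}$-balanced on $\Cs$ and on $A^*$, and $\|W^s\|_B\le2$. The last bound is the law of large numbers, since $\E|W^s|^2\to2$ and $\E|W^s|^4\le C$.

(a) At such a table, $\sqrt\gamma\,T^\obs\le\|T(D^s,A)\|_B$. Combining Lemma~\ref{l:lin}(a), \eqref{e:dec}--\eqref{e:u} and Lemma~\ref{l:obs}(a) gives
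\[
\sqrt\gamma\,T^\obs\le C(1+K)+\big(C/K+o_p(1)\big)(1+T^\obs),
\]
where $C$ does not depend on $K$. For a large fixed $K$ this bounds $T^\obs$ by a constant. Lemma~\ref{l:obs}(a) then gives (a).

(b) For $M$-local tables, \eqref{e:u} gives $|u|\le Cn^{3/4}$. We may therefore take $y=u/(n\varphi)$ in Lemma~\ref{l:quad}. This gives $\Lambda\ge|u|^2/(2n\varphi)-o_p(\sqrt n)$, and $|u|^2\ge nB\|U\|_B^2$ yields the second claim. Next, $\sum_i\delta_i\xi_i^sY_i^l=q_n^lu_s+O(\Lambda)$, so every draw is $Cn^{-1/4}$-balanced on $A$. The first claim follows from Lemma~\ref{l:lin}(b), \eqref{e:dec}, \eqref{e:R} and $\psi(q_n)\to v$.

(c) Put $u^\circ=(j_n,\sqrt nU_1^\circ,\dots,\sqrt nU_B^\circ)$ and $y^\circ=u^\circ/(n\varphi)$. Choose $K$ with $|y^\circ|\le(K-2)n^{-1/4}$. Choose positive numbers $\zeta_n\to0$ so that the supremum in Lemma~\ref{l:quad} is at most $\zeta_n\sqrt n$ with probability tending to one, and work on that event.

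If $A$ attains $Q(y)$, then $Q(y+w)\ge Q(y)+w\cdot u(A)$ for all $w$. For $|y|\le(K-1)n^{-1/4}$, take $w$ of length $\zeta_n^{1/2}n^{-1/4}$ in the direction of $u(A)-n\varphi y$. This gives
\begin{equation}\label{e:sub}
|u(A)-n\varphi y|\le(2+\varphi/2)\,\zeta_n^{1/2}n^{3/4}.
\end{equation}

Let $y(t)=y^\circ+(t,0,\dots,0)$ for $|t|\le\zeta_n^{1/4}n^{-1/4}$. By \eqref{e:sub}, maximizers have $u_0<j_n$ at the left endpoint and $u_0>j_n$ at the right endpoint. A table attains $Q(y(t))$ exactly when it includes every treated reporter with $Y_i-q_n-y^\circ\cdot\Xi_i<t$ and excludes every one for which this quantity is greater than $t$. So the table formed from the $k+j_n$ smallest values of $Y_i-y^\circ\cdot\Xi_i$ is a maximizer at some intermediate $t$. By \eqref{e:sub} it has $|u-u^\circ|=o(n^{3/4})$, and
\[
\Lambda=y(t)\cdot u-Q(y(t))=|u^\circ|^2/(2n\varphi)+o(\sqrt n).
\]
Since $|u^\circ|^2=nB\|U^\circ\|_B^2+O(n)$, this proves (c).
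\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Step 1: $\lambda=0$ or $x<0$.} If $\lambda=0$, use \eqref{e:unit} with $m=\lceil n^{3/4}\rceil$. Then $\Delta_m=O(n^{-1/4})$, so $\pu\to1$ in probability.

If $x<0$, let $m=\min(k,r_1-k)$. Starting from $A^*$, replace the $m$ lowest treated reporters, one at a time, by those of ranks $k+1,\dots,k+m$. The difference in means moves in steps of at most $1/k$. By \eqref{e:gap} it goes from $\hth<0$ to at least $\hth+\varepsilon^3>0$. So some admissible table has $T^\obs\to0$. Lemmas~\ref{l:obs}(a) and~\ref{l:lin}(c) give $p(A)\to1$ for this table, and again $\pu\to1$. Since $x^*_\lambda>0$, this agrees with the theorem. From now on $x\ge0$.

\emph{Step 2: $0<\lambda<\infty$ and $x>x^*_\lambda$.} The empirical distribution of $W^1,\dots,W^B$ converges weakly in probability to that of $W$, and $d_\rho$ is bounded and continuous. Hence, for fixed $\rho$ and $\gamma'\in(0,1)$,
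\begin{equation}\label{e:emp}
\frac1B\times\Big(\text{sum of the $\lceil\gamma'B\rceil$ smallest values of }d_\rho(W^s)^2\Big)=\Psi_{\gamma'}(\rho)+o_p(1).
\end{equation}

Suppose more than $\gamma B$ draws exceed at an admissible table. By Lemma~\ref{l:trade}(a), we may assume it is $M$-local, so $T^\obs$ is bounded. By Lemma~\ref{l:lin}(c), $Z_2^\obs\ge-z_\beta-o(1)$. Lemmas~\ref{l:obs}(b) and~\ref{l:trade}(b) then give
\[
x+\kappa\lambda\|U\|_B^2-o_p(1)\le\nu\cdot Z^\obs\le H(T^\obs)+o(1).
\]
Fix $\eta>0$, and let $\rho$ be the largest multiple of $\eta$ not exceeding $(T^\obs-\eta)_+$. Only finitely many values of $\rho$ can occur. By Lemma~\ref{l:trade}(b), all but $o_p(B)$ of the exceeding draws have $N(W^s+U_sv)\ge\rho$, and hence $|U_s|\ge d_\rho(W^s)$. So \eqref{e:emp} gives $\|U\|_B^2\ge\Psi_\gamma(\rho)-o_p(1)$, and
\[
x\le H(\rho+2\eta)-\kappa\lambda\Psi_\gamma(\rho)+o_p(1).
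\]
The error terms are uniform over tables, and $H$ is uniformly continuous on bounded intervals. For small $\eta$, the last display contradicts $x>x^*_\lambda$ with probability tending to one.

\emph{Step 3: $0<\lambda<\infty$ and $x<x^*_\lambda$.} By continuity there are $\gamma'>\gamma$ and $\rho>0$ with
\[
0\le x':=x+\kappa\lambda\Psi_{\gamma'}(\rho)<H(\rho).
\]
Shrinking a near-maximizer in the definition of $H$ toward the origin gives $z$ with $\nu\cdot z=x'$, $N(z)<\rho$ and $z_2>-z_\beta$.

Select the $\lceil\gamma'B\rceil$ draws with the smallest $d_\rho(W^s)$. For these, set $U_s^\circ=\pm d_\rho(W^s)$, with a sign such that $N(W^s+U_s^\circ v)\ge\rho$. Set $U_s^\circ=0$ for the others. Let $j_n$ be the integer nearest to $z_2\sqrt{n\pi a(1-a)/(1-\pi)}$, and take the table from Lemma~\ref{l:trade}(c). It is $M$-local for a fixed $M$.

By \eqref{e:emp} and Lemma~\ref{l:obs}(b), $Z_2^\obs\to z_2$ and $\nu\cdot Z^\obs\to x'$ in probability, so $Z^\obs\to z$. Thus $T^\obs\to N(z)<\rho$, and the table is admissible with probability tending to one. By Lemma~\ref{l:trade}(b), all but $o_p(B)$ of the selected draws exceed. Therefore $\pu\ge\gamma'-o_p(1)$.

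\emph{Step 4: $\lambda=\infty$.} Suppose $x>H(\rho_\gamma)$. By Lemma~\ref{l:limit}, there are $\gamma'<\gamma$ and $\lambda'<\infty$ such that $x$ exceeds the critical value \eqref{e:crit} for $(\gamma',\lambda')$. Split the draws into blocks of size $\lceil\lambda'\sqrt n\rceil$, leaving $o(B)$ over. Then $\pu$ is at most $o(1)$ plus the average of the worst-case p-values of the blocks. By Step 2 and Markov's inequality, only a fraction $o_p(1)$ of these are greater than $\gamma'$. So $\pu\le\gamma'+o_p(1)$.

Suppose instead that $x<H(\rho_\gamma)$. Choose $z$ with $\nu\cdot z=x$, $N(z)<\rho_\gamma$ and $z_2>-z_\beta$, and define $j_n$ as in Step 3. The table with the $k+j_n$ lowest treated reporters has $\Lambda=o(\sqrt n)$, so $Z^\obs\to z$. It is admissible for large $n$, and $p(A)\to\bar F(N(z))>\gamma$. The law of large numbers at this table completes the case.

Finally, with $B=n^2$, Proposition~\ref{prop} gives $\pu-\pw\to0$ in probability. Applying the case $\lambda=\infty$ at thresholds close to $\gamma$ proves the claim about the exact test. The remaining claims are in Lemma~\ref{l:limit}.
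\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Given $r_0$ and $r_1$, the treated order statistics are the quantile transform of uniform order statistics. The spacings of the latter are normalized independent exponential variables. The strong law of large numbers and continuity of $f$ therefore give the spacing condition in probability, with $\varphi=\pi a'f(q)$.

The set of the $k$ lowest treated outcomes and the set of those below $q$ differ by $O_p(\sqrt n)$ elements, each within $O_p(n^{-1/2})$ of $q$. Hence
\[
\frac k{n_1}\hth=\frac1{n_0}\sum_{i\in\Cs}(q-Y_i)-\frac1{n_1}\sum_{j\le r_1}(q-Y_{(j)})_++O_p(1/n).
\]
The two terms are independent sample means of bounded variables, in which nonreporters contribute zero. Their expectations differ by $ah/\sqrt n$. The summands in arm $d$ have limiting variance $a\sigma_d^2+a(1-a)(q-\mu)^2$. So $\sqrt n\,\hth/\omega$ is asymptotically normal with mean $h/\omega$ and variance one.

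The other sample quantities in Assumptions~\ref{a1} and~\ref{a2} converge in probability. By Skorokhod's representation we may take all these convergences to be almost sure. Almost every realization then satisfies both assumptions for large $n$ and some $\varepsilon$. Theorem~\ref{thm:sharp} and bounded convergence give the result.
\end{proof}

\subsection{Proofs for Results in Section~\ref{s:impl}}\label{s:pf3}

In this section $D\sim\CR$ is indexed by positions, and every table has its sorted placement. Let $W_n$ be the resulting value of $L$ at $A^*$. By Lemma~\ref{l:lin}(c), $W_n$ converges in distribution to $W$.

\begin{lemma}\label{l:sort}
There is an event $\mathcal G$, with $\P(\mathcal G)\to1$, on which every admissible table satisfies the following.
\begin{enumerate}[label=(\alph*),nosep]
\item If $T^\downarrow(D,A)\ge T^\obs(A)$, then $T^\obs(A)\le C(1+|W_n|)$.
\item For fixed $M$, if $T^\obs(A)\le M$ and $|W_n|\le M$, then $|T^\downarrow(D,A)-N(W_n)|=o(1)$ uniformly.
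\end{enumerate}
\end{lemma}

\begin{proof}
Split the positions after $r_0$ into blocks $I$ of $b=\lfloor n^{1/4}\rfloor$ consecutive positions, leaving fewer than $b$ over. Let $\mathcal G$ be the event that $|\sum_{j\in I}\xi_j|\le b^{3/4}$ for every block and that $D$ is $n^{-1/4}$-balanced on $\Cs$ and on $A^*$. Hoeffding's inequality gives $\P(\mathcal G)\to1$.

For $l=0,1,2$, let $f^l_j(A)$ be the $l$th power of the outcome in position $j$, or zero if that position is empty. On $j>r_0$ this sequence is nonincreasing and takes values in $[0,1]$. So $f=f^l(A)-f^l(A^*)$ vanishes for $j\le r_0$ and has total variation at most $2$ on $j>r_0$.

For $l=0$ we have $\|f\|_1=|u_0|$. For $l=1$, because both sequences are sorted,
\[
\|f\|_1=\int_0^1\Big|\sum_i\delta_i\one\{Y_i>t\}\Big|\,dt
\le q_n|u_0|+\sum_i|\delta_i|\int_0^1\big|\one\{Y_i>t\}-\one\{q_n>t\}\big|\,dt\le|u_0|+\Lambda .
\]
For $l=2$ the norm is at most twice this.

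Replacing $f$ by its mean on each block, and dropping the leftover positions, changes $\sum_j\xi_jf_j$ by at most $Cb$. On $\mathcal G$ we therefore have, by Lemma~\ref{l:obs}(a),
\[
\frac1{\sqrt n}\Big|\sum_j\xi_jf_j\Big|\le\frac{b^{-1/4}\|f\|_1+Cb}{\sqrt n}\le Cn^{-1/16}(1+T^\obs(A)).
\]
The cases $l=0,1$ give a bound of the same form for $|L-W_n|$. Lemma~\ref{l:lin}(a) then gives $T^\downarrow\le C|W_n|+Cn^{-1/16}(1+T^\obs)$, which proves (a). If $T^\obs\le M$, the display also shows that $D$ is $2n^{-1/4}$-balanced on $A$ for large $n$. So Lemma~\ref{l:lin}(b) proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nest}]
The ordering of the three p-values is immediate. Let $\mathcal E$ be the event that $D$ exceeds at some admissible table. Then $\E[\bar p-p^{\mathrm{oracle}}]=\P(\mathcal E)-\pw$, which does not depend on $B$. It suffices to show that this tends to zero along every sequence of datasets.

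Let $A^\circ$ minimize $T^\obs$ over admissible tables, with value $t_n$. Let $\mathcal E^\circ$ be the event that $D$ exceeds at $A^\circ$. Fix $M$, and suppose that $\mathcal G$ and $\mathcal E\setminus\mathcal E^\circ$ occur with $|W_n|\le M$. The draw exceeds at some $A$, and Lemma~\ref{l:sort}(a) gives $t_n\le T^\obs(A)\le C(1+M)$. Applying Lemma~\ref{l:sort}(b) at $A$ and at $A^\circ$ gives $|N(W_n)-t_n|=o(1)$.

Since $N(W)$ has a continuous distribution, this event has probability $o(1)$ whatever the values $t_n$. Letting $M\to\infty$ gives
\begin{equation}\label{e:E}
\P(\mathcal E)-p(A^\circ)\to0 .
\end{equation}
As $p(A^\circ)\le\pw\le\P(\mathcal E)$, the main claim follows. The two consequences follow from Markov's inequality and the binomial variance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sort}]
\emph{Upper bound.} Suppose $p_\lambda<1$, so that $\lambda>0$, and fix $g\in(p_\lambda,1)$. By \eqref{e:E}, a draw exceeds at some admissible table with probability at most $p+o(1)$. For a given size, Chernoff's bound shows that some admissible table of that size has at least $gB$ exceeding draws with probability at most
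\[
\exp\{-B(\KL(g\|p)-o(1))\}\le n^{-1/2-c}.
\]
A union bound handles the sizes with $|u_0|\le M\sqrt n$, for any fixed $M$.

For the other sizes, Lemmas~\ref{l:obs}(a) and~\ref{l:sort}(a) show that exceeding on $\mathcal G$ forces $|W_n|\ge cM-C$. The probability per draw is then at most $C/M^2+o(1)$. For large $M$, Chernoff's bound gives at most $n^{-2}$ for each such size. Hence $\P(\ps\ge g)\to0$.

\emph{Lower bound.} If $\lambda=\infty$, apply the law of large numbers at a table that attains $\pw$. Otherwise fix $g\in(p,p_\lambda)$, and choose $p'\in(0,p)$ with $\lambda\KL(g\|p')<1/2$.

Since $p>0$, Lemma~\ref{l:sort}(a) shows that $t_n$ is bounded. So $A^\circ$ is $M$-local for a fixed $M$. By \eqref{e:E} and Lemma~\ref{l:lin}(c), $\bar F(t_n)\to p$.

Fix $\eta>0$. For $0\le j\le\eta\sqrt n$, form $A_j$ by adding $j$ treated reporters to $A^\circ$. This is possible by Assumption~\ref{a1}(i), and $A_j$ is admissible by Lemma~\ref{l:lin}(d). The numerators of $Z^\obs$ change by at most $C\eta/\sqrt n$, and the denominators by a factor $1+o(1)$. So $T^\obs(A_j)\le t_n+C\eta+o(1)$. For small $\eta$ and large $n$, Lemma~\ref{l:lin}(c) gives $p(A_j)\ge p'$ for all these $j$.

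If $\lambda>0$, the probability that at least $gB$ draws exceed at $A_j$ is at least
\[
\frac1{B+1}\exp\big\{-B\,\KL(\lceil gB\rceil/B\,\|\,p')\big\}=n^{-\lambda\KL(g\|p')-o(1)}.
\]
If $\lambda=0$, it is at least $(p')^B=n^{-o(1)}$. In both cases it is at least $n^{-1/2+c}$ for large $n$. The tables $A_j$ have different sizes and therefore independent draws, and there are at least $\eta\sqrt n$ of them. Hence $\P(\ps\ge g)\to1$.
\end{proof}

\end{document}
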